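\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cv}{\widehat e^{\,\mathrm{CV}}_N}
\newcommand{\LLM}{\mathrm{LLM}}

\begin{document}

\title{Why Is Block-Out Cross-Validation Asymptotically Normal?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-out cross-validation trains an algorithm on each of many disjoint samples of a fixed size and tests it on the remaining data. A central limit theorem for this estimator underlies the inference of Gao, Han, and Liang (2026) on how much data a language model is worth. We prove that theorem in three short steps, from the classical central limit theorem and one second-moment identity. The proof needs two moments of the loss instead of $2+\delta$. It also covers algorithms that depend on the order of their training data, for which the covariance term must be averaged over training positions. Finally, a single Cauchy--Schwarz bound shows that the plug-in variance estimator is consistent.
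\end{abstract}

\section{Introduction}

An analyst deciding whether to collect data may want to know how well an algorithm would predict after seeing $N$ observations. \citet{GHL}, henceforth GHL, use this question to value a pretrained large language model (LLM). The LLM's \emph{equivalent sample size} is the first $N$ at which the algorithm catches up with it. They estimate the algorithm's error by block-out cross-validation (CV), and their main result, Theorem 4.2, states that this estimator is asymptotically normal when $N$ is fixed and the dataset grows.\footnote{Theorem numbers and comparisons of proofs refer to the January 2026 version of GHL. A December 2026 revision also has a fixed-$N$ central limit theorem as its Theorem 4.2. We have not seen the appendix of that revision.}

The obstacle is that every observation helps to train one prediction rule and to test all the others. GHL follow these two roles separately, observation by observation. This calls for a H\'ajek projection, a count of overlapping indices in a statistic of order $N+1$, a covariance calculation, and a bivariate limit.

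This paper avoids those steps by grouping the test data into the same blocks as the training data. The estimator becomes the mean of the off-diagonal entries of a square table, with a row for each training block and a column for each test block. Adding a block's row effect to its column effect gives one number per block, and these numbers are i.i.d. What remains is negligible, because each residual in the table is uncorrelated with every other residual except possibly its mirror image.

Section \ref{sec:framework} fixes notation, and Section \ref{sec:procedure} recalls GHL's estimators. Section \ref{sec:theory} states and proves the central limit theorem (CLT). The proof is complete as given there and uses no auxiliary lemma. It imposes no stability, symmetry, or nondegeneracy condition, and it weakens GHL's moment assumption. The same section explains a correction that their variance formula needs when the order of the training data matters, and derives the studentized CLT and their test.

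Section \ref{sec:extension}, which the main proof does not use, draws two further consequences from the same identity: a finite-sample variance bound and a CLT in which $N$ grows.

\subsection{Related Literature}

\paragraph{Limit Theory for Cross-Validation.}
The closest work is GHL. The estimator, the three-part variance formula, the variance estimator, and the separation into a training term, a test term, and a remainder are all taken from their paper. \citet{Fuchs} also hold the training size fixed. They average over all possible training sets and obtain normality from the theory of $U$-statistics of order $N+1$. When the training size grows, CLTs are available under stability or locality conditions \citep{Bayle,Austern,Lei,Fava}. \citet{OS} decompose the variance of CV according to the training and validation roles of each observation, for designs that train on a positive fraction of the data.

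\paragraph{$U$-Statistics and Dyadic Data.}
Our first step shows that the block-out estimator is a complete $U$-statistic of order two in the blocks, whatever the value of $N$. Normality could then be quoted from \citet{H48}. The usual proof of his theorem symmetrizes the kernel, computes the variance by counting overlaps, and compares it with the variance of a projection \citep[Chapters 11--12]{vdV}. We use neither the theorem nor these steps. We do use the decomposition into main effects and orthogonal residuals, which is due to \citet{H48,H61} and is also standard for directed dyadic data \citep{Graham}. Estimating the variance from row and column means goes back to \citet{Sen}. These ideas are classical. Our contribution is to apply them to blocks, where very little of the general theory turns out to be needed.

\section{Framework}\label{sec:framework}

An observation $Z=(X,Y)\sim P$ consists of covariates and an outcome. An algorithm $a$ turns a training sample $d=(z_1,\dots,z_N)$ into a prediction rule $a(d)$. Given a real-valued loss $\ell$, write
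\[
L(d,z)\equiv \ell\bigl(a(d)(x),y\bigr)
\]
for the loss from training on $d$ and testing on $z=(x,y)$.

Let $D=(Z_1,\dots,Z_N)\sim P^N$ be independent of $Z$. The target of inference is the expected error $e_N\equiv\E[L(D,Z)]$. Averaging over one argument at a time gives
\[
r(d)\equiv\E[L(d,Z)],\qquad \mu(z)\equiv\E[L(D,z)].
\]
Thus $r(d)$ is the risk of the rule trained on $d$, and $\mu(z)$ measures how hard the point $z$ is to predict. Both $r(D)$ and $\mu(Z)$ have mean $e_N$. In GHL's notation they are $e(f_N)$ and $e^a_N(Z)$.

\section{Estimation and Inference: Procedure}\label{sec:procedure}

Both estimators in this section are those of GHL. Section \ref{sec:cv} defines the estimator of $e_N$, and Section \ref{sec:varhat} the estimator of its variance.

\subsection{Estimating the Expected Error}\label{sec:cv}

Split the indices of the data $Z_1,\dots,Z_n$ into $B\ge2$ consecutive blocks $S_1,\dots,S_B$ of size $N$, and let $D_b\equiv(Z_i)_{i\in S_b}$. We take $n=BN$.\footnote{As in GHL, leftover observations are dropped. There are fewer than $N$ of them, so for fixed $N$ the ratio $n/(BN)$ tends to one and the limits below are unchanged.} Each block trains one rule, which is tested on all the other blocks:
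\[
\widehat e_b\equiv\frac1{n-N}\sum_{i\notin S_b}L(D_b,Z_i),
\qquad
\cv\equiv\frac1B\sum_{b=1}^B\widehat e_b .
\]

\subsection{Estimating the Variance}\label{sec:varhat}

Define
\[
\widehat\mu_i\equiv\frac1{B-1}\sum_{b:\,i\notin S_b}L(D_b,Z_i),
\qquad
\widehat m_b\equiv\frac1N\sum_{i\in S_b}\widehat\mu_i .
\]
The quantities $\widehat e_b$, $\widehat\mu_i$, and $\widehat m_b$ estimate, respectively,
\[
r_b\equiv r(D_b),\qquad \mu_i\equiv\mu(Z_i),\qquad m_b\equiv\frac1N\sum_{i\in S_b}\mu_i .
\]
Let $\widehat V_{\mathrm{train}}$ and $\widehat V_{\mathrm{test}}$ be the sample variances of $(\widehat e_b)_{b\le B}$ and $(\widehat\mu_i)_{i\le n}$, and let $\widehat C_N$ be the sample covariance of $(\widehat e_b,\widehat m_b)_{b\le B}$. In each case the divisor is one less than the number of terms. Set
\[
\widehat\sigma_N^2\equiv N\widehat V_{\mathrm{train}}+\widehat V_{\mathrm{test}}+2N\widehat C_N .
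\]
A studentized statistic is set to zero if its variance estimate is not positive.

\section{Estimation and Inference: Theory}\label{sec:theory}

Section \ref{sec:clt} proves the CLT, and Section \ref{sec:compare} compares its statement and proof with GHL's. Sections \ref{sec:student} and \ref{sec:test} turn the CLT into a test.

\subsection{The Central Limit Theorem}\label{sec:clt}

\begin{assumption}[Sampling]\label{as:iid}
The observations $Z_1,\dots,Z_n$ are i.i.d.\ with law $P$.
\end{assumption}

\begin{assumption}[Second Moment]\label{as:mom}
The function $L$ is measurable and $\E[L(D,Z)^2]<\infty$.
\end{assumption}

\begin{theorem}[CLT for Block-Out CV]\label{thm:clt}
Under Assumptions \ref{as:iid} and \ref{as:mom}, as $n\to\infty$ with $N$ fixed,
\[
\sqrt n\,\bigl(\cv-e_N\bigr)\xrightarrow{d}\mathcal N(0,\sigma_N^2),
\qquad
\sigma_N^2\equiv NV_{\mathrm{train}}+V_{\mathrm{test}}+2NC_N,
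\]
where $V_{\mathrm{train}}\equiv\Var(r(D))$, $V_{\mathrm{test}}\equiv\Var(\mu(Z))$, and $C_N\equiv\frac1N\sum_{j=1}^N\Cov(r(D),\mu(Z_j))$. The value $\sigma_N^2=0$ is allowed.
\end{theorem}

\begin{proof}
\emph{Step 1: Form the table.} For $b\ne c$, let
\[
h_{bc}\equiv\frac1N\sum_{i\in S_c}L(D_b,Z_i),
\qquad
u_{bc}\equiv h_{bc}-r_b-m_c+e_N .
\]
All these variables are square integrable, by Jensen's inequality. Since $n-N=(B-1)N$, the estimator $\cv$ is the mean of $h_{bc}$ over the $B(B-1)$ ordered pairs. Writing $\bar u$ for the corresponding mean of $u_{bc}$, we have exactly
\begin{equation}\label{eq:split}
\cv-e_N=\frac1B\sum_{b=1}^B(r_b+m_b-2e_N)+\bar u .
\end{equation}

\emph{Step 2: Discard the residuals.} The blocks are independent, so $\E[h_{12}\mid D_1]=r_1$ and $\E[h_{12}\mid D_2]=m_2$. As $\E[r_1]=\E[m_2]=e_N$, integrating $u_{12}$ over either $D_1$ or $D_2$ gives zero. Every $u_{bc}$ other than $u_{12}$ and $u_{21}$ omits one of these two blocks, and integrating over that block first gives $\E[u_{12}u_{bc}]=0$. Relabeling the i.i.d.\ blocks leaves $\bar u$ unchanged, so $\E[u_{bc}\bar u]$ is the same for all pairs. Hence
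\begin{equation}\label{eq:resid}
\E[\bar u^2]=\E[u_{12}\bar u]=\frac{\E[u_{12}(u_{12}+u_{21})]}{B(B-1)},
\end{equation}
and $\sqrt n\,\bar u=\sqrt{NB}\,\bar u\to0$ in mean square.

\emph{Step 3: Apply the classical CLT.} The summands in \eqref{eq:split} are i.i.d.\ with mean zero, because $r_b+m_b$ is a fixed function of $D_b$. By the Lindeberg--L\'evy CLT and Slutsky's lemma, $\sqrt{NB}\,(\cv-e_N)$ has a centered normal limit with variance
\[
N\,\Var(r_1+m_1)=N\Bigl(V_{\mathrm{train}}+\frac{V_{\mathrm{test}}}{N}+2C_N\Bigr)=\sigma_N^2 .\qedhere
\]
\end{proof}

\subsection{Relation to the Original Theorem}\label{sec:compare}

\paragraph{The Statement.}
GHL assume a moment of order $2+\delta$, which implies Assumption \ref{as:mom}. They write the covariance term as $\Cov(r(D),\mu(Z_1))$, with $Z_1$ a member of the training sample. If the algorithm ignores the order of its training data, the $N$ covariances in $C_N$ coincide and the two formulas agree. They also agree for every algorithm if $Z_1$ is read as a uniformly chosen member of $D$.

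If $Z_1$ is read as the first member, then Theorem \ref{thm:clt} and uniqueness of limits show that their formula holds exactly when $\Cov(r(D),\mu(Z_1))=C_N$. Theorem \ref{thm:clt} therefore contains every case in which that reading is correct. The following example shows that it is not always correct.

\begin{example}
Let $N=2$ and $Y\sim\mathrm{Bernoulli}(1/4)$, with 0--1 loss. Suppose the algorithm always predicts its second training label. Then $r(D)=\frac14+\frac12Y_2$ and $\mu(Z)=\frac14+\frac12Y$, so $V_{\mathrm{train}}=V_{\mathrm{test}}=3/64$. The covariance is $0$ at the first position and $3/64$ at the second. The limiting variance is $15/64$, whereas the first position alone would give $9/64$.
\end{example}

GHL's procedure is unaffected, since $\widehat C_N$ already averages over positions (Theorem \ref{thm:student}).

\paragraph{The Proof.}
The remainder $\bar u$ is the same random variable as GHL's. The savings come from indexing it by pairs of blocks, and from adding the training and test terms before taking a limit. Table \ref{tab:compare} lists them. In particular, GHL assert joint normality after stating two marginal limits and computing a covariance, which requires a further argument. Here no joint limit is needed.

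\begin{table}[ht]
\centering
\caption{Steps removed from the original argument}\label{tab:compare}
\smallskip
\small
\begin{tabular}{p{0.53\linewidth}p{0.37\linewidth}}
\toprule
GHL, Appendix A & This paper\\
\midrule
H\'ajek projection onto the $n$ observations & The average \eqref{eq:split}\\
\addlinespace
Count of overlaps in an incomplete $V$-statistic of order $N+1$ & The two terms in \eqref{eq:resid}\\
\addlinespace
Two marginal limits, their covariance, and their joint law & One scalar i.i.d.\ sum\\
\addlinespace
For studentization: three lemmas, Rosenthal's inequality, and a union bound & The inequality \eqref{eq:cs}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Studentization}\label{sec:student}

GHL's Theorem 4.3 also holds with two moments. Its proof is in Appendix \ref{app:var}.

\begin{theorem}[Studentized CLT]\label{thm:student}
Under the conditions of Theorem \ref{thm:clt}, $\widehat\sigma_N^2\xrightarrow{p}\sigma_N^2$. If $\sigma_N^2>0$, then
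\[
\sqrt n\,\bigl(\cv-e_N\bigr)/\widehat\sigma_N\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\begin{remark}[General Losses and Randomized Algorithms]\label{rem:general}
The proofs of both theorems apply to any measurable, square-integrable function $L(d,z)$. They also cover randomized algorithms. Append to each $D_b$ its own seed, with the seeds i.i.d.\ and independent of the data. The blocks remain i.i.d., and both proofs are unchanged.
\end{remark}

\subsection{Testing the Algorithm against the LLM}\label{sec:test}

Let $f_\LLM$ be a fixed prediction rule with risk $e_\LLM$ and sample mean loss $\widehat e_\LLM$. Define $\sigma^2_{\mathrm{diff}}$ and $\widehat\sigma^2_{\mathrm{diff}}$ in the same way as $\sigma_N^2$ and $\widehat\sigma_N^2$, with $L(d,z)-\ell(f_\LLM(x),y)$ in place of $L(d,z)$. Let $z_{1-\alpha}$ be the standard normal $(1-\alpha)$-quantile.

\begin{proposition}[Size of the Test]\label{prop:test}
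In addition to the conditions of Theorem \ref{thm:clt}, suppose that $\E[\ell(f_\LLM(X),Y)^2]<\infty$ and $\sigma^2_{\mathrm{diff}}>0$. If $e_N\le e_\LLM$, then
\[
\limsup_{n\to\infty}\ \Pr\Bigl(\sqrt n\,\bigl(\cv-\widehat e_\LLM\bigr)/\widehat\sigma_{\mathrm{diff}}>z_{1-\alpha}\Bigr)\le\alpha ,
\]
and the probability tends to $\alpha$ when $e_N=e_\LLM$.
\end{proposition}

\begin{proof}
Each observation is tested $B-1$ times, so the block-out estimator for the loss difference is $\cv-\widehat e_\LLM$. By Theorem \ref{thm:student} and Remark \ref{rem:general}, the statistic has a standard normal limit once it is centered at $e_N-e_\LLM$. When $e_N\le e_\LLM$, this centering can only increase it.
\end{proof}

This is the size condition that GHL's Theorem 4.1 requires of each step of their sequential confidence bound for the equivalent sample size.

\section{Extension: Growing Training Samples}\label{sec:extension}

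Identities \eqref{eq:split} and \eqref{eq:resid} hold for every $N$ and $B$, so they remain useful when $N$ is not fixed.

\begin{proposition}[Beyond Fixed $N$]\label{prop:grow}
Let Assumptions \ref{as:iid} and \ref{as:mom} hold, with $n=BN$ and $B\ge2$.
\begin{enumerate}
\item For every $N$ and $B$,
\[
0\le n\,\Var\bigl(\cv\bigr)-\sigma_N^2=n\,\E[\bar u^2]\le\frac{2\,\Var(L(D,Z))}{B-1}.
\]
\item If the loss lies in $[0,1]$, then $\sqrt n\,(\cv-e_N)/\sigma_N\xrightarrow{d}\mathcal N(0,1)$ along any sequence of pairs $(N,B)$ with $\sigma_N>0$ and $N/(B\sigma_N^2)\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:grow}. When $\sigma_N$ stays away from zero, the second part allows any $N=o(\sqrt n)$, again without a stability condition. It concerns the true $\sigma_N$, and we make no claim about studentization in this regime.

\section{Conclusions}

Up to a residual with mean square of order $B^{-2}$, the estimation error of block-out CV is an average of $B$ i.i.d.\ terms. Each term adds the risk of the rule that a block trains to the difficulty of the points that it contains. The normal limit is the classical CLT for these terms, and GHL's three variance components are the expansion of the variance of that sum.

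\appendix

\section{Consistency of the Variance Estimator}\label{app:var}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:student}}]
Given $D_b$, the variable $\widehat e_b$ averages $n-N\ge B-1$ i.i.d.\ losses with mean $r_b$. Given $Z_i$, the variable $\widehat\mu_i$ averages $B-1$ i.i.d.\ losses with mean $\mu_i$. Hence $\widehat e_b-r_b$ and $\widehat\mu_i-\mu_i$ have mean square at most $\E[L(D,Z)^2]/(B-1)$. By Jensen's inequality, so does $\widehat m_b-m_b$.

For vectors $v,w$ of length $J\ge2$, let $s(v,w)$ be their sample covariance and put $\|v\|^2\equiv J^{-1}\sum_jv_j^2$. The form $s$ is bilinear, and $|s(v,w)|\le2\|v\|\|w\|$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:cs}
|s(\widehat v,\widehat w)-s(v,w)|\le2\,\|\widehat v-v\|\,\|\widehat w\|+2\,\|v\|\,\|\widehat w-w\| .
\end{equation}
Take the entries of $(v,w)$ to be $(r_b,r_b)$, $(\mu_i,\mu_i)$, or $(r_b,m_b)$, and let $(\widehat v,\widehat w)$ be their estimates. By the first paragraph and Markov's inequality, $\|\widehat v-v\|$ and $\|\widehat w-w\|$ are $o_p(1)$, while $\|v\|$ and $\|\widehat w\|$ are $O_p(1)$. So the right side of \eqref{eq:cs} is $o_p(1)$.

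In each case the entries of $(v,w)$ are i.i.d.\ square-integrable pairs. By the law of large numbers, $s(v,w)$ converges in probability to $V_{\mathrm{train}}$, $V_{\mathrm{test}}$, and $\Cov(r_1,m_1)=C_N$, respectively. Thus $\widehat\sigma_N^2\xrightarrow{p}\sigma_N^2$. Theorem \ref{thm:clt} and Slutsky's lemma give the second claim.
\end{proof}

\section{Block-Out CV with Growing $N$}\label{app:grow}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:grow}}]
By the argument in Step 2, each $u_{bc}$ is uncorrelated with every square-integrable function of a single block. So \eqref{eq:split} gives $n\,\Var(\cv)=\sigma_N^2+n\,\E[\bar u^2]$.

Put $g(d,z)\equiv L(d,z)-r(d)-\mu(z)+e_N$. It integrates to zero in each argument, so $g(D,Z)$, $r(D)$, and $\mu(Z)$ are uncorrelated, and $\E[g(D,Z)^2]\le\Var(L(D,Z))$. Given $D_1$, the residual $u_{12}$ averages the $N$ i.i.d.\ centered variables $g(D_1,Z_i)$, $i\in S_2$. Hence $\E[u_{12}^2]\le\Var(L(D,Z))/N$. Since $\E[u_{12}u_{21}]\le\E[u_{12}^2]$ by Cauchy--Schwarz, part 1 follows from \eqref{eq:resid}.

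For part 2, multiply \eqref{eq:split} by $\sqrt n/\sigma_N$. A loss in $[0,1]$ has variance at most $1/4$, so by part 1 the residual term has mean square at most $1/(B\sigma_N^2)\to0$. The leading term is a sum of $B$ independent centered variables with total variance one. Each is bounded in absolute value by $2\sqrt{N/(B\sigma_N^2)}\to0$. Lindeberg's condition therefore holds, and the sum has a standard normal limit. Slutsky's lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Austern and Zhou(2025)]{Austern}
Austern, M. and W. Zhou (2025). Asymptotics of cross-validation. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 61, 2804--2865.

\bibitem[Bayle et~al.(2020)]{Bayle}
Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems} 33, 16339--16350.

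\bibitem[Fava(2026)]{Fava}
Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

\bibitem[Fuchs et~al.(2013)]{Fuchs}
Fuchs, M., R. Hornung, R. De Bin, and A.-L. Boulesteix (2013). A $U$-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203.

\bibitem[Gao, Han, and Liang(2026)]{GHL}
Gao, W., S. Han, and A. Liang (2026). How well do LLMs predict human behavior? A measure of their pretrained knowledge. arXiv:2601.12343.

\bibitem[Graham(2019)]{Graham}
Graham, B. S. (2019). Dyadic regression. arXiv:1908.09029.

\bibitem[Hoeffding(1948)]{H48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hoeffding(1961)]{H61}
Hoeffding, W. (1961). The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

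\bibitem[Lei(2025)]{Lei}
Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

\bibitem[O'Connell and Speiser(2026)]{OS}
O'Connell, N. S. and J. L. Speiser (2026). A theory of cross-validation variance. arXiv:2611.14463.

\bibitem[Sen(1960)]{Sen}
Sen, P. K. (1960). On some convergence properties of $U$-statistics. \emph{Calcutta Statistical Association Bulletin} 10, 1--18.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
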